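# Locally Optimal Sparse Segment Identification by Joint Likelihood Ratio Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Known thresholds for identifying sparse segments in Gaussian white noise describe the least favorable placement of the segments. We determine which segments can be identified for a *given* placement. They form the subset that maximizes total signal energy less an explicit cost of the spacings. Segments therefore become identifiable in groups, at strengths that can lie below $\sqrt{2\log n}$ by an unbounded factor.

A joint likelihood ratio selection procedure attains this subset in nearly linear time, with no knowledge of the signal. No procedure does better, even one that is told all means and lengths and is told every gap to relative accuracy $1/\log n$. Both statements hold up to a change of $O(\sqrt{\log\log n})$ in the strengths and up to a vanishing fraction of the segments. The number, lengths and positive means of the segments are arbitrary, provided each gap is at least $20(\log n)^2$ times the adjacent lengths. A second version covers lengths at most $L=n^{o(1)}$ and gaps at least $2L$, with an additional margin $O(\sqrt{\log L})$. For $n^{o(1)}$ segments with strengths at least of order $\sqrt{\log n}$, we obtain an explicit sharp threshold for every individual segment.

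**Keywords:** Likelihood ratio selection; local minimax risk; clustered signals; multiple testing; DNA copy number

## 1 INTRODUCTION

On a genotyping array, a copy number variant appears as a short run of markers with a shifted mean among hundreds of thousands of noisy measurements. Jeng, Cai and Li (2010) asked how the number, length and intensity of such runs determine whether they can be found. For few and short segments, they obtained the threshold $\sqrt{2\log n}$ for the strength of a segment and attained it by likelihood ratio selection (LRS). The positions of the segments play no part in that answer. Yet a weak variant near a strong one, or several weak variants near each other, should be easier to find than the same variants scattered over the genome. This paper determines how much easier.

We observe

$$X_i=\theta_i+Z_i,\quad 1\le i\le n,\qquad \theta=\sum_{j=1}^q\mu_j1_{I_j},\tag{1}$$

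where the $Z_i$ are independent $N(0,1)$, the means $\mu_j$ are positive, and $I_1,\dots,I_q$ are disjoint intervals ordered from left to right. Let $x_j$ be the first site of $I_j$, let $s_j=|I_j|$, and call $z_j=\mu_j\sqrt{s_j}$ its *strength*. The two ends of the sequence are represented by $x_0=0$, $x_{q+1}=n+1$ and $s_0=s_{q+1}=1$. Throughout, the gaps $g_j=x_{j+1}-x_j-s_j$ satisfy

$$g_j\ge 2\max(s_j,s_{j+1}),\qquad 0\le j\le q.\tag{2}$$

Several lines of work give thresholds for this model. For one segment, Arias-Castro et al. (2005) found the detection threshold, Chan and Walther (2013) studied its scale-dependent form $\sqrt{2\log(n/s)}$, and Kou (2023) treated identification at that level. Hall and Jin (2010) and Kou and Walther (2022) studied the detection of many blocks. For signals of length one, Abraham et al. (2024) determined the minimax multiple testing risk around $\sqrt{2\log(n/q)}$. For change-points, Verzelen et al. (2023) gave rate-optimal energy conditions, and Davis and Walther (2026) gave a false discovery rate procedure that gains from the number of changes. The lower bounds in these papers use random or least favorable positions.

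Other methods exploit the local concentration of signals, through a Markov model (Sun and Cai 2009) or estimated weights (Li and Barber 2019; Cai et al. 2022). To our knowledge, the limit of what can be gained from a given placement has not been determined.

Our answer is a variational formula. For $T=\{j_1<\dots<j_r\}\subseteq\{1,\dots,q\}$, put $j_0=0$ and $j_{r+1}=q+1$, and define the *location cost*

$$c(T)=\sum_{k=0}^{r}\log(x_{j_{k+1}}-x_{j_k})-\log(n+1)-\sum_{j\in T}\log s_j.\tag{3}$$

For real $t$, let $S(t)$ be the largest maximizer of

$$F_t(T)=\sum_{j\in T}\tfrac12(z_j+t)_+^2-c(T).\tag{4}$$

This set exists and increases with $t$ (Lemma A.1). We show that $S(0)$ is the set of identifiable segments, up to a margin in $t$.

Suppose that each gap is at least $20(\log n)^2$ times the adjacent lengths, and let $b$ be a large constant multiple of $\sqrt{\log\log n}$. One procedure then identifies each segment of $S(-3b)$ with probability tending to one, and makes $o(q)$ false discoveries on average. Conversely, every procedure makes at least $q-|S(b)|-o(q)$ errors on average at some signal whose gaps differ from those of $\theta$ by at most the fraction $1/\log n$. With a margin of order $\sqrt{\log q+\log\log n}$, the converse holds for each segment separately.

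Some of the ideas have precedents. The closest is the work of Lee et al. (2025), who describe the recoverable part of a known graph planted in a random graph by a min–max formula over its subgraphs. Like theirs, our lower bound uses the planting argument; see also Mossel et al. (2022). In our problem the pattern is unknown, and one procedure must serve all patterns. We also use sparse families of intervals (Arias-Castro et al. 2005; Walther 2010), pruning of dyadic trees (Donoho 1997), and standard facts on submodular functions (Topkis 1978; Fujishige 1980).

Section 2 describes the procedure. Section 3 states the optimality results, Section 4 works out examples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2 JOINT LIKELIHOOD RATIO SELECTION

For an interval $J$, write $X(J)=\sum_{i\in J}X_i/\sqrt{|J|}$, and define $\theta(J)$ and $Z(J)$ in the same way. LRS requires each selected interval to pay by itself for a search over the whole sequence. Joint likelihood ratio selection (JLRS) first keeps the local maxima of $X(J)$ above a low threshold $b$. It then lets nearby intervals share the cost of the search.

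Let $\ell=\log n$, and let $R$ be the power of two in $[\ell^2,2\ell^2)$. The procedure has two versions, which differ only in Step 1.

**Step 1.** Form a family $\mathcal N$ of subintervals of $\{1,\dots,n\}$.

- *All-scale version.* Let $\mathcal N=\bigcup_{k\ge0}\mathcal N_k$, where $\mathcal N_k$ consists of the intervals $(u,v]$ with $2^k\le v-u<2^{k+1}$ and with $u,v$ multiples of $h_k=\max(1,2^k/R)$. Two intervals are *rivals* if their lengths are within a factor $2R$ and their distance is at most the longer length. Put $M=R$.
- *Short version.* Let $\mathcal N$ consist of all intervals of length at most a given $L$. Two intervals are rivals if they intersect. Put $M=R+L$.

**Step 2.** Call $J\in\mathcal N$ a *candidate* if $X(J)>b$ and $X(J)\ge X(J')$ for every rival $J'\in\mathcal N$ of $J$.

**Step 3.** Let $m=\lceil\log_2n\rceil$, and draw $U$ uniformly from $\{0,\dots,2^m-1\}$. For $0\le k\le m$, the *cells* of level $k$ are the sets of integers on which $\lfloor(i+U)/2^k\rfloor$ is constant. An interval $J$ with first site $x(J)$ *uses* the cell containing $x(J)$ at each level $k\ge\lfloor\log_2|J|\rfloor$. A cell containing $0$ or $n+1$ is *free*. For a family $\mathcal T$ of intervals, let $\Gamma(\mathcal T)$ be $\log 2$ times the number of nonfree cells used by at least one member of $\mathcal T$.

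**Step 4.** Report a family $\hat{\mathbb I}$ of candidates that maximizes

$$\sum_{J\in\mathcal T}\tfrac12\{X(J)-b\}^2-\Gamma(\mathcal T).\tag{5}$$

Step 4 takes one pass through the cells. Attach each candidate to the lowest cell that it uses, and compute from the bottom up

$$W(Q)=\sum_{J\text{ attached to }Q}\tfrac12\{X(J)-b\}^2+\sum_{Q'\text{ child of }Q}W(Q')_+-(\log2)1_{\{Q\text{ is not free}\}}.$$

A candidate is reported when $W\ge0$ at every cell that it uses.

In the all-scale version, $\mathcal N$ has $O(nR)$ members, each with $O(R^4)$ rivals. The total time is therefore $n(\log n)^{O(1)}$. The short version takes time $O(nL)$.

## 3 ASYMPTOTIC OPTIMALITY OF JLRS

As in Jeng, Cai and Li (2010), accuracy is measured by the dissimilarity $D(J,I)=1-|J\cap I|/\sqrt{|J||I|}$.

**Definition 1.** An interval $J$ *matches* $I$ if $D(J,I)\le1/4$. For a reported family, FN is the number of segments matched by no reported interval, and FP is the number of reported intervals that match no segment. The risk at $\theta$ is $E_\theta(\mathrm{FN}+\mathrm{FP})$.

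A lower bound at a single signal is impossible, because a procedure could simply report that signal. We therefore use a very small neighborhood.

**Definition 2.** The neighborhood $\mathcal U(\theta)$ consists of the signals that have the same lengths and means as $\theta$, in the same order, and whose gaps satisfy $|g_j'-g_j|\le g_j/\ell$ for $0\le j\le q$. The *local minimax risk* is

$$\mathcal R(\theta)=\inf\ \sup_{\theta'\in\mathcal U(\theta)}E_{\theta'}(\mathrm{FN}+\mathrm{FP}),$$

where the infimum is over all procedures, including those designed for $\theta$.

Below, $C$ and $C_0$ are absolute constants, and $n$ is larger than an absolute constant.

### 3.1 Segments that JLRS identifies

For the all-scale version we assume

$$g_j\ge20\,\ell^2\max(s_j,s_{j+1}),\qquad0\le j\le q.\tag{6}$$

For the short version we assume instead

$$\max_j s_j\le L,\qquad\min_j g_j\ge2L.\tag{7}$$

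Condition (7) is the condition used for LRS, apart from the factor two and the inclusion of the two end gaps. Neither condition otherwise restricts $q$.

**Theorem 1.** *Assume model (1), with (6) for the all-scale version or (7) for the short version. Let $b\le\sqrt\ell$, and let $a$ be any number with $C_0\sqrt{\log M}\le a\le b/20$. Then for every $j\in S(-3b)$,*

$$P\big(\text{no }J\in\hat{\mathbb I}\text{ has }D(J,I_j)\le5a/b\big)\le e^{-a^2/4}.\tag{8}$$

*Moreover,*

$$E(\mathrm{FP})\le(q+1)e^{-a^2/4}+Cq\,\frac{\log\ell}{\sqrt\ell}.\tag{9}$$

*The last term is absent for the short version. In particular, when $q=0$, JLRS reports nothing with probability at least $1-e^{-a^2/4}$.*

### 3.2 Segments that cannot be identified

The converse needs only the basic separation (2).

**Theorem 2.** *Assume (1) and (2).*

*(i) Let $t\ge\sqrt{120\log(q+\ell)}$. There is a prior on $\mathcal U(\theta)$ under which any procedure reporting at most $(q+\ell)^2$ intervals has probability at most $(q+\ell)^{-3}$ of matching even one segment whose index is outside $S(t)$.*

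*(ii) Let $t\ge\sqrt{1000\log\ell}$. Then $\mathcal R(\theta)\ge q-|S(t)|-2q/\ell$.*

In the next two corollaries, $q\ge1$ and every signal in $\mathcal U(\theta)$ satisfies (6) or (7), according to the version used. For the short version, also $\log L=o(\log n)$.

**Corollary 3.1.** *Let $b=C_1\sqrt{\log M}$, where $C_1$ is a sufficiently large absolute constant. Uniformly over such $\theta$,*

$$q-|S(b)|-o(q)\ \le\ \mathcal R(\theta)\ \le\sup_{\theta'\in\mathcal U(\theta)}E_{\theta'}(\mathrm{FN}+\mathrm{FP})_{\rm JLRS}\ \le\ q-|S(-4b)|+o(q).$$

Thus, up to $o(q)$ errors, adding $5b$ to each strength compensates for not knowing the number, means, lengths and approximate spacings of the segments.

To describe the identifiable region of one segment, define $\lambda_j>0$ by

$$\lambda_j^2=\min_{A\ni j}\ \max_{B\subseteq A\setminus\{j\}}\ \frac{2\{c(A)-c(B)\}}{\sum_{i\in A\setminus B}z_i^2},\tag{10}$$

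where $A\subseteq\{1,\dots,q\}$. This is the smallest factor by which the whole signal must be multiplied for $j$ to enter $S(0)$.

**Corollary 3.2.** *Put $\omega=\min(\ell,\min_jz_j^2)$. Suppose that $\log(q+M)=o(\omega)$, and choose $\log M\ll b^2\ll\omega$. Fix $0<\epsilon<1$.*

*(i) If $\lambda_j\le1-\epsilon$, then with probability tending to one JLRS reports an interval of dissimilarity $o(1)$ from the $j$th segment, uniformly on $\mathcal U(\theta)$. If $b^2\gg\log q$, this holds for all such $j$ simultaneously, and the short version makes no false discovery with probability tending to one.*

*(ii) Under a suitable prior on $\mathcal U(\theta)$, any procedure reporting at most $(q+\ell)^2$ intervals matches no segment with $\lambda_j\ge1+\epsilon$, with probability tending to one.*

**Remark.** The dependence on $q$ in Theorem 2(i) cannot be removed. Take $\lfloor n^{0.4}\rfloor$ segments of length one at spacing $\lfloor n^{0.1}\rfloor$, starting at $\lfloor n/2\rfloor$. Give one of them mean $\sqrt{1.5\ell}$ and the others mean one.

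For $t=o(\sqrt\ell)$ we have $S(t)=\emptyset$. Indeed, a weak segment adds $o(\ell)$ to the sum in (4) and at least $0.1\ell-1$ to the cost, while the strong one alone gains $(0.75+o(1))\ell$ and costs $\ell-O(1)$.

The whole group, however, lies in a window of length $2\sqrt n$ whose standardized mean is of order $n^{0.15}$. A scan therefore locates it to within $O(\sqrt n)$ sites. Among these sites, all observations other than the strong one are at most $(1+o(1))\sqrt\ell$ with probability tending to one. The largest observation thus identifies the strong segment, uniformly on $\mathcal U(\theta)$. Theorem 2(ii) shows that such effects can lower the risk only by $o(q)$.

### 3.3 Comparison with separate thresholds

Let $d_j$ be the distance from $x_j$ to the nearer of $x_{j-1}$ and $x_{j+1}$. Taking $B=A\setminus\{j\}$ in (10) gives a lower bound, and taking $A=\{j\}$ gives an upper bound:

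$$\sqrt{2\log\frac{d_j}{2s_j}}\ \le\ \lambda_jz_j\ \le\ \sqrt{2\log\frac n{s_j}}.$$

For lengths $n^{o(1)}$ and gaps $n^{1-o(1)}$, both sides are $(1+o(1))\sqrt{2\log n}$. This is the threshold of Jeng, Cai and Li (2010), and it is the worst case over placements. For other placements, the threshold of a segment depends on the positions and strengths of the other segments.

## 4 EXAMPLES

In both examples the segments have a common length $s$ and lie at distance of order $n$ from each end of the sequence.

**Two segments.** Let $d=|x_2-x_1|$, and label the segments so that $z_1\ge z_2$. Up to $O(1)$, either segment alone costs $\log(n/s)$, and the other then costs $\log(d/s)$. Up to these $O(1)$ terms, both belong to $S(0)$ exactly when

$$z_2^2\ge2\log(d/s)\quad\text{and}\quad z_1^2+z_2^2\ge2\log(n/s)+2\log(d/s).$$

An identifiable segment therefore lowers the threshold of its neighbor to $\sqrt{2\log(d/s)}$. Two equal segments at distance $n^{o(1)}$ become identifiable together at strength $(1+o(1))\sqrt{\log n}$, where neither could be found alone.

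**A regular cluster.** Take $q$ equal segments at spacing $d$. Any $r\ge1$ of them cost at least $r\log(d/s)+\log(n/d)-O(1)$, and the full set attains this bound up to $O(1)$. By (10), all of them have critical strength

$$z_*^2=2\log\frac ds+\frac2q\log\frac nd+O(1).$$

The first term pays for locating a segment inside the cluster. The second is its share of the cost of locating the cluster.

For $s=1$, $q=\lceil\ell\rceil$ and $d=\lceil\ell^3\rceil$, Theorem 1 shows that JLRS identifies every segment at strength $C\sqrt{\log\log n}$. At this strength, a rule that requires each $X(J)$ to exceed a fixed multiple of $\sqrt{\log n}$, such as LRS, matches none of them with probability tending to one.

## 5 DISCUSSION

For separated segments in Gaussian white noise, criterion (4) describes how number, length, intensity and position together determine what can be identified. Its empirical form (5) is locally optimal at all such signals at once, up to the stated margins.

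The results are asymptotic. The constants in the proofs are large, and a practical choice of $b$ would need numerical calibration, which is not attempted here. Bound (9) is relative to $q$, so it does not give false discovery rate control when most segments are unidentifiable.

Three questions remain open. The first is a threshold for every individual segment when $q$ grows polynomially, where the collective effect in the Remark must enter. The second is the treatment of abutting or nested segments, as in tumor genomes. The third is the corresponding formula for objects in images.

## References

Abraham K, Castillo I, Roquain É. Sharp multiple testing boundary for sparse sequences. Ann. Statist. 2024; 52.

Arias-Castro E, Donoho D, Huo X. Near-optimal detection of geometric objects by fast multiscale methods. IEEE Trans. Inform. Theory. 2005; 51:2402–2425.

Cai TT, Sun W, Xia Y. LAWS: a locally adaptive weighting and screening approach to spatial multiple testing. J. Amer. Statist. Assoc. 2022; 117.

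Chan HP, Walther G. Detection with the scan and the average likelihood ratio. Statist. Sinica. 2013; 23.

Davis L, Walther G. An optimal false discovery rate controlling procedure for changepoint detection. 2026. arXiv:2608.00219.

Donoho D. CART and best-ortho-basis: a connection. Ann. Statist. 1997; 25.

Fujishige S. Lexicographically optimal base of a polymatroid with respect to a weight vector. Math. Oper. Res. 1980; 5.

Hall P, Jin J. Innovated higher criticism for detecting sparse signals in correlated noise. Ann. Statist. 2010; 38.

Jeng XJ, Cai TT, Li H. Optimal sparse segment identification with application in copy number variation analysis. J. Amer. Statist. Assoc. 2010; 105:1156–1166.

Kou J. Identifying the support of rectangular signals in Gaussian noise. Comm. Statist. Theory Methods. 2023; 52.

Kou J, Walther G. Large-scale inference with block structure. Ann. Statist. 2022; 50.

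Lee DZ, Pernice F, Rajaraman A, Zadik I. The fundamental limits of recovering planted subgraphs. 2025. arXiv:2503.15723.

Li A, Barber RF. Multiple testing with the structure-adaptive Benjamini–Hochberg algorithm. J. R. Stat. Soc. B. 2019; 81.

Mossel E, Niles-Weed J, Sun N, Zadik I. A second moment proof of the spread lemma. 2022. Preprint.

Sun W, Cai TT. Large-scale multiple testing under dependence. J. R. Stat. Soc. B. 2009; 71.

Topkis DM. Minimizing a submodular function on a lattice. Oper. Res. 1978; 26.

Verzelen N, Fromont M, Lerasle M, Reynaud-Bouret P. Optimal change-point detection and localization. Ann. Statist. 2023; 51.

Walther G. Optimal and fast detection of spatial clusters with scan statistics. Ann. Statist. 2010; 38.

## APPENDIX: PROOFS

Write $c(A\mid T)=c(A\cup T)-c(T)$, and define $\Gamma(\mathcal A\mid\mathcal T)$ in the same way. The indices $0$ and $q+1$ are ignored when they occur in an argument of $c$.

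If $J$ matches $I$, then

$$|J\cap I|\ge\tfrac9{16}\max(|J|,|I|).\tag{11}$$

Hence $|I|/2\le|J|\le2|I|$, the first sites of $J$ and $I$ differ by at most $|I|$, and $J$ matches no interval disjoint from $I$.

For $j\notin T$, let $d_-$ and $d_+$ be the distances from $x_j$ to the nearest points $x_i$, $i\in T\cup\{0,q+1\}$, on its left and right. Put $d=\min(d_-,d_+)$. By (2) and (3),

$$0<\log\frac d{2s_j}\le c(j\mid T)=\log\frac{d_-d_+}{(d_-+d_+)s_j}\le\log\frac d{s_j}\le\ell.\tag{12}$$

In particular, $c(j\mid T)$ is nonincreasing in $T$. If $A$ lies between consecutive elements $u,v$ of $T\cup\{0,q+1\}$, then $c(A\mid T)=c(A\mid\{u,v\})$.

**Lemma A.1.** *Let $F(T)=\sum_{j\in T}p_j-c(T)$.*

*(a) $F$ has a largest maximizer $S$.*

*(b) Let $F'$ be another such function, built from $p'$ and a location cost $c'$, with largest maximizer $S'$. If $p_j'-c'(j\mid T)\ge p_j-c(j\mid T)$ for all $j\in S$ and $T\not\ni j$, then $S\subseteq S'$.*

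*(c) If $p_i=\lambda^2z_i^2/2$ for all $i$, where $\lambda>0$, then $j\in S$ if and only if $\lambda\ge\lambda_j$.*

*Proof.* Since marginal costs are nonincreasing,

$$F(A\cup T)-F(T)\ge F(A)-F(A\cap T).\tag{13}$$

So the union of two maximizers is a maximizer, which proves (a). For (b),

$$F'(S\cup S')-F'(S')\ge F(S\cup S')-F(S')\ge F(S)-F(S\cap S')\ge0,$$

so $S\cup S'$ maximizes $F'$.

For (c), the inequality $\lambda\ge\lambda_j$ says that some $A\ni j$ has $F(A)\ge F(B)$ for all $B\subseteq A\setminus\{j\}$. If $j\in S$, take $A=S$. If such an $A$ exists and $j\notin S$, then (13) with $T=S$ makes $A\cup S$ a larger maximizer, a contradiction. ∎

### Proof of Theorem 1

Ties among the $X(J)$ have probability zero, so we may assume that no two candidates are rivals. Let $G$ be the event that $|Z(J)|\le3\sqrt\ell$ for all intervals $J$. Then $P(G^c)\le2n^{-5/2}$.

**Lemma A.2.** *The family $\mathcal N$ splits deterministically into intervals aligned with some $I_j$, crowded intervals and background intervals. At most $CqM^4$ intervals are aligned or crowded. There are events $E_j$ with $P(E_j^c)\le CM^4e^{-a^2/2}$ such that the following hold.*

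*(a) On $E_j$, if $z_j>3b$, there is a candidate $\hat I_j$ with $D(\hat I_j,I_j)\le5a/b$ and $X(\hat I_j)\ge(1-2/R)z_j-a$.*

*(b) On $E_j$, every candidate aligned with $I_j$ matches $I_j$.*

*(c) On $G$, every background candidate has $\theta(J)\le7$.*

*(d) There are at most $Cq(\log\ell)/\sqrt\ell$ crowded candidates, and none in the short version.*

*Proof.* Consider the all-scale version first. By rounding its endpoints inward, we see that every interval $I$ contains some $\tilde I\in\mathcal N$ with $|\tilde I|\ge(1-2/R)|I|$.

Call $J$ *aligned* with $I_j$ if it meets $I_j$ and $s_j/R\le|J|\le Rs_j$. Let $\mathcal A_j$ consist of the members of $\mathcal N$ that have length at least $s_j/(4R)$ and lie entirely within distance $10Rs_j$ of $I_j$. By (6), they meet no other segment. The family $\mathcal A_j$ contains every interval aligned with $I_j$, and every rival of an interval that matches $I_j$.

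In $\mathcal N_k$, each first site belongs to at most $R$ intervals, and first sites are at least $2^k/R$ apart. Thus $|\mathcal A_j\cap\mathcal N_k|\le CR^3s_j/2^k$. Summing over $2^k>s_j/(8R)$ gives $|\mathcal A_j|\le CR^4$. Put

$$E_j=\{|Z(J)|\le a\text{ for all }J\in\mathcal A_j\}.$$

For $J\in\mathcal A_j$ we have $\theta(J)=z_j\{1-D(J,I_j)\}$. On $E_j$, therefore, $X(\tilde I_j)\ge(1-2/R)z_j-a$. If also $z_j\ge b/2$, then every $J\in\mathcal A_j$ with $X(J)\ge X(\tilde I_j)$ satisfies

$$D(J,I_j)\le2/R+2a/z_j\le5a/b\le1/4.\tag{14}$$

For (a), let $\hat I_j$ maximize $X$ over $\mathcal A_j$. It matches $I_j$ by (14), so all its rivals lie in $\mathcal A_j$. Since $X(\hat I_j)>b$, it is a candidate.

For (b), an aligned candidate $J$ is a rival of $\tilde I_j$, and $z_j\ge X(J)-a\ge b/2$. So (14) applies.

Now let $J\in\mathcal N_k$ be aligned with no segment. There are three cases.

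1. $J$ meets no segment. We call it *background*, and $\theta(J)=0$.
2. $J$ meets a segment $I_j$ with $s_j>R|J|$, and hence meets no other. We call it background. Take a subinterval of $I_j$ of length $R|J|$ that meets $J$, and round it inward. The result is a rival $J'$ of $J$ with $\theta(J')\ge\sqrt{R/2}\,\theta(J)\ge R^{1/4}\theta(J)$.
3. $J$ meets at least one segment, and all those it meets are shorter than $|J|/R$. Then $h_k=2^k/R$, and $J$ is a union of between $R$ and $2R$ dyadic blocks of length $h_k$. Each block belongs to $\mathcal N$ and is a rival of $J$. We call $J$ *crowded* if more than $R^{1/4}$ of these blocks meet a segment, and background otherwise. In the latter case, some block $J'$ has $\theta(J)\le R^{1/4}R^{-1/2}\theta(J')$.

So every background interval with $\theta(J)>0$ has a rival with $\theta(J')\ge\sqrt\ell\,\theta(J)$. If $J$ is a candidate, then $X(J)\ge X(J')$. On $G$ this gives $(\sqrt\ell-1)\theta(J)\le6\sqrt\ell$, which proves (c).

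For each $k$, a segment meets at most $CR^2$ members of $\mathcal N_k$ that are longer than itself. There are therefore at most $Cq\ell R^2$ crowded intervals, which completes the count in the lemma.

For (d), let $N_k$ be the number of dyadic intervals $(i2^k,(i+1)2^k]$ that contain one of $x_1,\dots,x_q$, and put $r=\log_2R$. Let $J\in\mathcal N_k$ be crowded. The segments that it meets are shorter than $2h_k$. At most one of them starts before $J$, and that one meets at most two blocks of $J$. Those starting in a given block lie in that block and the next two. Hence at least $(R^{1/4}-2)/3$ blocks of $J$ contain some $x_j$.

The interval $J$ meets at most three dyadic intervals of length $2^k$. Two candidates in $\mathcal N_k$ are more than $2^k$ apart, so they meet different ones. If $B_k$ is the number of crowded candidates in $\mathcal N_k$, it follows that

$$N_{k-r}-N_k\ge B_k\{(R^{1/4}-2)/3-3\}.$$

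The left sides sum over $k\ge r$ to at most $rq$. This proves (d).

In the short version, call $J$ aligned with $I_j$ if it meets $I_j$, and background if it meets no segment. Let $\mathcal A_j$ consist of the members of $\mathcal N$ lying entirely within distance $2L$ of $I_j$. There are at most $5L^2$ of them, they meet no other segment by (7), and they include all rivals of aligned intervals. The proofs of (a) and (b) apply with $\tilde I_j=I_j$. Parts (c) and (d) are trivial. ∎

The increment $\Gamma(\mathcal T\mid\mathcal V)$ counts the nonfree cells used by $\mathcal T$ and not by $\mathcal V$. It is therefore nonincreasing in $\mathcal V$.

Call $j$ *well placed* if, at every level $k$, the cell containing $x_j$ contains all integers within $2^ke^{-a^2}$ of $x_j$. Since $U$ is uniform, this fails with probability at most $2(m+1)e^{-a^2}$.

**Lemma A.3.** *(a) For every value of $U$, every $\mathcal V\subseteq\mathcal N$ and $0<w<M^{-4}$,*

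$$\sum_{\mathcal T\subseteq\mathcal N\setminus\mathcal V}w^{|\mathcal T|}e^{-\Gamma(\mathcal T\mid\mathcal V)}\le(1-wM^4)^{-(|\mathcal V|+2)}.$$

*(b) Suppose that $\hat I_i$ matches $I_i$ for all $i\in T\cup\{j\}$, where $j\notin T$ is well placed. Then*

$$\Gamma\big(\hat I_j\mid\{\hat I_i:i\in T\}\big)\le c(j\mid T)+a^2+4.$$

*Proof.* (a) Let $d$ be the distance from $x(J)$ to the set consisting of $0$, $n+1$ and the first sites of the members of $\mathcal V$. If $2^k\le d$, the level-$k$ cell containing $x(J)$ is neither free nor used by $\mathcal V$. Hence $e^{-\Gamma(J\mid\mathcal V)}\le\min(1,|J|/d)$.

For any point $y$, the sum of $\min(1,|J|/|x(J)-y|)$ over $J\in\mathcal N$ is bounded by harmonic sums. It is at most $CR^2\ell^2$ in the all-scale version and $CL^2\ell$ in the short version. Both bounds are at most $M^4$, so

$$\sum_{J\in\mathcal N}e^{-\Gamma(J\mid\mathcal V)}\le M^4(|\mathcal V|+2).$$

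Apply this repeatedly while adding $r$ intervals one at a time. Each family of size $r$ arises in $r!$ orders, and so

$$\sum_{|\mathcal T|=r}e^{-\Gamma(\mathcal T\mid\mathcal V)}\le M^{4r}\binom{|\mathcal V|+r+1}{r}.$$

Multiplying by $w^r$ and summing over $r$ proves (a).

(b) Let $x_i$, $i\in T\cup\{0,q+1\}$, be the point nearest to $x_j$, at distance $d$. By (2), $d\ge2\max(s_i,s_j)$. By (11), $x(\hat I_j)$ lies within $2d$ of $x_j$, and so does $x(\hat I_i)$ when $i\in T$.

At every level with $2^k\ge2de^{a^2}$, the cell containing $x(\hat I_j)$ is therefore free or used by $\hat I_i$. The lowest level used by $\hat I_j$ has $2^k>s_j/4$. The increment is thus at most $\log(16d/s_j)+a^2$, and (12) completes the proof. ∎

*Proof of (8).* Put $S=S(-3b)$ and $p_i=(z_i-3b)_+^2/2$. By optimality, $\sum_{i\in B}p_i\ge c(B\mid S\setminus B)$ for every $B\subseteq S$. In particular, $z_i>3b$ for $i\in S$, by (12).

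We may cap the $p_i$ in this inequality:

$$\sum_{i\in B}\min(p_i,\ell)\ge c(B\mid S\setminus B),\qquad B\subseteq S.\tag{15}$$

To see this, first add to $S\setminus B$ the elements of $B$ with $p_i>\ell$, at cost at most $\ell$ each. Then apply the uncapped inequality to the remaining elements.

For $i\in S$, Lemma A.2(a) gives on $E_i$

$$\tfrac12\{X(\hat I_i)-b\}^2\ge\min(p_i,\ell)+b^2/2.\tag{16}$$

Indeed, $X(\hat I_i)-b\ge(z_i-3b)+b$ if $z_i\le4\sqrt\ell$, and $X(\hat I_i)-b\ge2\sqrt\ell$ otherwise.

Fix $j\in S$. Let $A$ consist of $j$ and the $\lceil\ell\rceil$ nearest elements of $S$ on each side, or all elements on a side that has fewer. If $C_0$ is large, then with probability at least $1-e^{-a^2/4}$, every $i\in A$ is well placed and satisfies $E_i$. We show that $\hat I_j\in\hat{\mathbb I}$ on this event.

Suppose not. Let $B$ be the longest run of consecutive elements of $A$ that contains $j$ and has $\hat I_i\notin\hat{\mathbb I}$ for all $i\in B$. Let $u$ and $v$ be the elements of $S\cup\{0,q+1\}$ just before and after $B$. Put $T=\{u,v\}\cap A$, so that $\hat I_i\in\hat{\mathbb I}$ for $i\in T$.

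If $u$ and $v$ both lie in $A\cup\{0,q+1\}$, then $c(B\mid T)=c(B\mid S\setminus B)$. Otherwise $|B|\ge\ell$, and (12) gives

$$c(B\mid T)\le c(B\cup\{u,v\}\mid T)\le2\ell+c(B\mid\{u,v\}).$$

In both cases $c(B\mid T)\le c(B\mid S\setminus B)+2|B|$.

Now add the intervals $\hat I_i$, $i\in B$, to $\hat{\mathbb I}$. By Lemma A.3(b), applied to one interval at a time, $\Gamma$ increases by at most $c(B\mid T)+|B|(a^2+4)$. By (15) and (16), criterion (5) increases by at least $|B|(b^2/2-a^2-6)>0$. This contradicts the choice of $\hat{\mathbb I}$ and proves (8).

*Proof of (9).* By Lemma A.2(b), the expected number of false aligned candidates is at most $CqM^8e^{-a^2/2}$. Lemma A.2(d) bounds the number of crowded candidates. It remains to count the family $\mathcal T_0$ of reported background intervals.

Condition on $U$, and let $\mathcal V$ be the deterministic family of all aligned and crowded intervals. Removing $\mathcal T_0$ from $\hat{\mathbb I}$ cannot increase (5). Hence

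$$\sum_{J\in\mathcal T_0}\tfrac12\{X(J)-b\}^2\ge\Gamma(\mathcal T_0\mid\hat{\mathbb I}\setminus\mathcal T_0)\ge\Gamma(\mathcal T_0\mid\mathcal V).$$

On $G$, put $y_J=\lfloor Z(J)\rfloor$ for $J\in\mathcal T_0$. Lemma A.2(c) gives $b<X(J)<y_J+8$. Thus $b-8<y_J\le3\sqrt\ell$ and $\{X(J)-b\}^2\le y_J^2-(b-8)^2$. Consequently,

$$\tfrac12\sum_{J\in\mathcal T_0}y_J^2\ge\Gamma(\mathcal T_0\mid\mathcal V)+\tfrac12(b-8)^2|\mathcal T_0|.\tag{17}$$

Fix a family $\mathcal T$ in which no two members are rivals. In the short version its members are disjoint. In the all-scale version, the longer members that meet a given $J\in\mathcal T$ have length above $2R|J|$, and at most one of them lies in each $\mathcal N_k$. The covariance of $Z(J)$ and $Z(J')$ is at most $\sqrt{|J|/|J'|}$, so these covariances sum to at most

$$(2R)^{-1/2}\Big(1+\sum_{i\ge0}2^{-i/2}\Big)\le3.2/\ell.$$

For fixed $y_J\in[0,3\sqrt\ell]$, Markov's inequality applied to $\exp\{\sum_Jy_JZ(J)\}$ now yields

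$$P\big(Z(J)\ge y_J\text{ for all }J\in\mathcal T\big)\le\exp\Big(-\tfrac12\sum_Jy_J^2+30|\mathcal T|\Big).$$

Multiply by $e^{|\mathcal T|}$, and sum over all $\mathcal T$ and all integer vectors $y$ that satisfy (17). With $w=3\sqrt\ell\,e^{31-(b-8)^2/2}$, Lemma A.3(a) gives

$$E\exp(|\mathcal T_0|1_G)\le(1-wM^4)^{-(|\mathcal V|+2)}.$$

For large $C_0$ we have $wM^4\le e^{-b^2/3}$. Since $|\mathcal V|\le CqM^4$, Jensen's inequality gives $E(|\mathcal T_0|1_G)\le(q+1)e^{-b^2/4}$.

Finally, $E(|\mathcal T_0|1_{G^c})\le n^2P(G^c)\le2n^{-1/2}$. Since $C_0\sqrt{\log M}\le a\le b/20\le\sqrt\ell/20$, these bounds add up to (9). ∎

### Proof of Theorem 2

We first treat the segments lying between two segments whose positions are held fixed.

**Lemma A.4.** *Let $0\le u<v\le q+1$ and $H=\{u+1,\dots,v-1\}\ne\emptyset$. Let $K\ge\max(\ell,v-u)$ and $\tau\ge\sqrt{120\log K}$. Suppose that*

$$c(A\mid\{u,v\})\ge\sum_{j\in A}\tfrac12(z_j+\tau)^2\qquad\text{for all }A\subseteq H.\tag{18}$$

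*Then there is a prior $\pi$ on the gaps $g_u,\dots,g_{v-1}$ that preserves their sum and changes each by at most the fraction $1/\ell$, such that*

$$E\max_Jp(J)^2\le K^{-12}.$$

*Here $p(J)$ is the posterior probability that $J$ matches a segment with index in $H$.*

*Proof.* We restrict all signals and data to the sites between the $u$th and $v$th segments.

*The prior.* Let $g_h$ be the largest of the gaps. For each $i\ne h$, independently decrease $g_i$ by a uniform element of $\{0,\dots,\lfloor g_i/K^2\rfloor\}$, and add the total decrease to $g_h$. The relative changes are at most $1/K\le1/\ell$.

Write $x_k'$ for the resulting positions. If $k<k'$ are both at most $h$ or both above $h$, then

$$\pi(x'_{k'}-x'_k=d)\le2K^3/d\qquad\text{for every }d\ge1.\tag{19}$$

Indeed, let $g$ be the largest original gap between these two segments. Conditioning on the other independent gaps bounds the probability by $K^2/g$. By (2), every possible value satisfies $d\le x_{k'}-x_k\le2Kg$. Such increments are independent over disjoint ranges of gaps.

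*Overlap with a second draw.* Fix a signal $\theta^*$ in the support of $\pi$, with segments $I_j^*$, first sites $y_j$ and location cost $c^*$. Its spacings are within the factors $1\pm1/\ell$ of the original ones, so

$$c^*(A\mid\{u,v\})\ge c(A\mid\{u,v\})-|A|.$$

Put $\Lambda=4K^6$. Say that a signal $\theta'$ in the support *hits* $j\in H$ if, for some $k\in H$, its segment $I_k'$ meets $I_j^*$ and $1/\Lambda\le s_k/s_j\le\Lambda$. We claim that

$$\pi(\theta'\text{ hits every }j\in A)\le K^{17|A|}e^{-c(A\mid\{u,v\})},\qquad A\subseteq H.\tag{20}$$

Go through $A$ in order of increasing length. Keep $j$ if $y_j$ is farther than $4\Lambda s_j$ from $y_u$, from $y_v$ and from every point kept so far. Let $A_0$ be the set kept. By the upper bound in (12),

$$c^*(A\mid\{u,v\})\le c^*(A_0\mid\{u,v\})+|A|\log(4\Lambda).$$

If $\theta'$ hits all of $A_0$, there are indices $k(j)\in H$ with $|x'_{k(j)}-y_j|\le\Lambda s_j$ for $j\in A_0$. Each $j$ allows at most $K$ choices of $k(j)$ and $3\Lambda s_j$ choices of $x'_{k(j)}$. Fix these choices.

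By the construction of $A_0$, the points $x'_{k(j)}$ are distinct and are in the same order as the $y_j$. They divide $[y_u,y_v]$ into $|A_0|+1$ increments. Each increment is at least half the corresponding spacing $d_i$ of the points $y_j$, $j\in A_0\cup\{u,v\}$.

Exactly one increment contains gap $h$, and its spacing is at most $y_v-y_u$. Applying (19) to the others bounds the probability of the fixed choices by $(4K^3)^{|A_0|}(y_v-y_u)/\prod_id_i$. Summing over the choices gives

$$\pi(\theta'\text{ hits every }j\in A_0)\le(12\Lambda K^4)^{|A_0|}e^{-c^*(A_0\mid\{u,v\})}.$$

Since $48e\Lambda^2K^4\le K^{17}$ for large $n$, (20) follows.

*The likelihood of a second draw.* Let $X=\theta^*+Z$ and $\mathcal L(\theta')=\exp(\langle\theta',X\rangle-\|\theta'\|^2/2)$. For $j\in H$, put $\xi_j=Z(I_j^*)$ and $\nu_j=\theta'(I_j^*)$. The $\xi_j$ are independent $N(0,1)$. Integrating out the noise orthogonal to the indicators of the $I_j^*$ gives

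$$E\{\mathcal L(\theta')\mid\xi\}=\prod_{j\in H}\exp\{\nu_j(z_j+\xi_j)-\nu_j^2/2\}.$$

Let $\Xi=\{|\xi_j|\le\tau/2\text{ for all }j\in H\}$, so that $P(\Xi^c)\le2K^{-14}$. On $\Xi$, the factor for an index that is hit is at most $\exp\{(z_j+\tau/2)^2/2\}$.

The factor for an index that is not hit has mean $e^{\nu_jz_j}$. By (18) and (12), all strengths in $H$ are at most $\sqrt{2\ell}$. For such an index,

$$\nu_j=\sum_{k\in H}z_k\frac{|I_k'\cap I_j^*|}{\sqrt{s_ks_j}}\le K\sqrt{2\ell/\Lambda}.$$

The sum of $\nu_jz_j$ over these indices is therefore at most $2K^2\ell/\sqrt\Lambda\le1$. If $A$ is the set of indices hit by $\theta'$, we obtain

$$E\{\mathcal L(\theta')1_\Xi\}\le e\prod_{j\in A}\exp\{(z_j+\tau/2)^2/2\}.$$

Combining this with (18) and (20),

$$E\Big\{1_\Xi\int_{\theta'\text{ hits some }j}\mathcal L\,d\pi\Big\}\le e\sum_{\emptyset\ne A\subseteq H}\big(K^{17}e^{-3\tau^2/8}\big)^{|A|}\le2eK^{-27}.\tag{21}$$

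*The posterior.* Now draw $\theta^*$ from $\pi$, and draw $\theta'$ from the posterior given $X$. The marginal density of $X$ with respect to pure noise is $\bar{\mathcal L}=\int\mathcal L\,d\pi$. Hence $P(\bar{\mathcal L}\le K^{-13})\le K^{-13}$. By (21),

$$P(\theta'\text{ hits some }j)\le K^{-13}+2K^{-14}+K^{13}\cdot2eK^{-27}\le K^{-12}.$$

Given $X$, the signals $\theta^*$ and $\theta'$ are independent draws from the posterior. If one interval matches a segment of each, then by (11) those two segments intersect and their lengths are within a factor four, so a hit occurs. Therefore $\max_Jp(J)^2\le P(\theta'\text{ hits some }j\mid X)$. Taking expectations proves the lemma. ∎

A set $V\subseteq\{1,\dots,q\}$ divides the remaining indices into runs between consecutive elements of $V\cup\{0,q+1\}$. When Lemma A.4 applies to every run, we use the product of its priors. This product is supported on $\mathcal U(\theta)$ and leaves the segments of $V$ in place. The runs occupy fixed disjoint stretches of the sequence, so the posterior is also a product.

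*Proof of (i).* Take $V=S(t)$, $K=q+\ell$ and $\tau=t$. Condition (18) holds because $V$ maximizes $F_t$. There are at most $K$ runs and at most $K^2$ reported intervals, and $E\max_Jp(J)\le K^{-6}$ in each run. The probability of matching a segment outside $V$ is therefore at most $K\cdot K^2\cdot K^{-6}=K^{-3}$.

*Proof of (ii).* Take $K=\lceil\ell^2\rceil$, $\tau=t/2$ and $S=S(t)$. Let $B$ be the set of multiples of $K$ in $\{1,\dots,q\}$, and let $V$ maximize $F_\tau$ among the sets containing $S\cup B$. Then every run has $v-u\le K$ and satisfies (18).

We next show that $V$ is not much larger than $S$. By (12) and the choice of $V$ and $S$,

$$F_\tau(V)\ge F_\tau(S\cup B)\ge F_\tau(S)-\ell|B|,\qquad F_t(V)\le F_t(S).$$

Subtracting gives

$$|V\setminus S|\le\sum_{j\in V\setminus S}\tfrac12\{(z_j+t)^2-(z_j+\tau)^2\}\le\ell|B|\le q/\ell.$$

Assign a reported interval to a run $H$ if more than half of its sites lie in the stretch of that run. By (11), only the assigned intervals can match segments of $H$, and they can match no other segment.

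Given the data and the report, the expected number of misses in $H$ plus false intervals assigned to $H$ is at least

$$|H|+\sum_{J\text{ assigned to }H}\{1-2p(J)\}.$$

This is at least $|H|$ when $\max_Jp(J)\le1/2$, an event of probability at least $1-4K^{-12}$. The loss is nonnegative in any case. Summing over the runs, the Bayes risk is at least

$$(q-|V|)(1-4K^{-12})\ge q-|S|-2q/\ell.$$

The local minimax risk is at least the Bayes risk, which proves (ii). ∎

### Proofs of Corollaries 3.1 and 3.2

Let $\theta'\in\mathcal U(\theta)$, and let $S'(t)$ be its maximizer in (4). By the formula in (12), the marginal costs of $\theta'$ and $\theta$ differ by at most one. Every $j\in S(-4b)$ has $z_j>4b$, and hence

$$\tfrac12(z_j-3b)^2\ge\tfrac12(z_j-4b)^2+1.$$

Lemma A.1(b) then gives

$$S(-4b)\subseteq S'(-3b).\tag{22}$$

Apply Theorem 1 to $\theta'$ with $a=b/20$. Together with (22), this gives the upper bound in Corollary 3.1. The lower bound is Theorem 2(ii) with $t=b$.

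For Corollary 3.2(i), we have $(1-\epsilon)z_i\le z_i-4b$ for all $i$ when $n$ is large. By Lemma A.1(b) and (c), $\lambda_j\le1-\epsilon$ implies $j\in S(-4b)$. Now use (22) and Theorem 1 with $\log M\ll a^2\ll b^2$. If $b^2\gg\log q$, choose also $a^2\gg\log q$. A union bound in (8), together with (9), gives the simultaneous statements.

For Corollary 3.2(ii), put $t=\sqrt{120\log(q+\ell)}$. For large $n$, we have $z_i+t\le(1+\epsilon/2)z_i$ for all $i$. By Lemma A.1(b) and (c), $\lambda_j\ge1+\epsilon$ implies $j\notin S(t)$. The conclusion follows from Theorem 2(i). ∎
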